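# Near-Minimax Differentially Private ReLU Regression for Every Eigenvalue Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private (DP) ReLU regression when the covariance is unknown and the dimension may far exceed the sample size $N$. Ding et al. (NeurIPS 2024) bounded the excess risk by a private effective dimension that contains the inverses of the leading eigenvalues. We give a polynomial-time algorithm, DP-SFGLMtron, whose bound is term by term no larger than theirs up to logarithmic factors, and whose privacy term can be polynomially smaller. Suppose the covariance eigenvalues are at most $\mu_1\ge\mu_2\ge\cdots$, the parameter has norm at most $R$, and the noise level is $\sigma$. We show that the minimax excess risk is

$$\Psi=\min_{k\ge1}\Big\{R^2\mu_{k+1}+\frac{R^2}{N\varepsilon}\sum_{i>k}\mu_i+\frac{\sigma^2k}{N}+\frac{\sigma^2k^2}{N^2\varepsilon^2}\Big\}\tag{1}$$

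up to logarithmic factors, whenever $\Psi\le R^2\mu_1$ and $\Psi$ is below $\sigma^2$ by a polylogarithmic factor. For $\mu_i=i^{-r}$ with $r>1$, the cost of privacy falls from $(N\varepsilon)^{-2r/(2r+1)}$ to the optimal $(N\varepsilon)^{-2r/(r+2)}$. For exponential decay it falls from $(N\varepsilon)^{-1}$ to $(N\varepsilon)^{-2}$.

## 1 Introduction

Differential privacy [13] limits what a trained model reveals about any one record. Its cost in accuracy usually grows with the number of parameters. It is therefore important to know when the structure of the data removes this dependence, and by how much.

ReLU regression is a basic non-convex model in which to ask this question. Shen et al. [21] treated features of bounded norm. Ding, Lei, Zhu, Wang, Wang and Xu [11] allowed unbounded features with covariance $H$. Their main theorem bounds the excess risk of DP-GLMtron by a bias term plus

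$$\widetilde O\Big(\frac{\sigma^2D_{\rm eff}}{N}+\frac{\Gamma^2D^{\rm pri}_{\rm eff}}{N^2\varepsilon^2}\Big),\tag{2}$$

where $\Gamma$ is the largest clipping threshold and the two effective dimensions depend on the spectrum of $H$.

Three issues remain. The privacy term pays for the trace of $H$, for its inverse eigenvalues and for the signal strength. The guarantee needs $\varepsilon=\widetilde O(N^{-1/2})$, and the variant for larger budgets [11, Theorem 5.2] uses a larger noise multiplier. Finally, the accompanying lower bound applies only to DP-GLMtron, so the optimal rate is left open.

We address all three. Table 1 summarizes the comparison.

**1)** We propose DP-SFGLMtron, a spectrally filtered GLMtron that works for all $\varepsilon\le1$ without public data. Label noise enters its error only through the number $k$ of eigenvalues above the regularization level, although the eigenvectors are never released. This is polynomially better, for some spectra, than even a bound in terms of the degrees of freedom of ridge regression.

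**2)** We prove a matching lower bound for all $(\varepsilon,\delta)$-DP algorithms and every eigenvalue envelope $(\mu_i)$. It identifies $R^2\sum_{i>k}\mu_i/(N\varepsilon)$ as the cost of the spectral tail. The condition on $\delta$ does not involve the dimension.

**3)** We give a version that selects its spectral parameters, signal size and noise level privately, at a polylogarithmic loss.

The algorithms and all proofs are in the appendix.

Table 1: Privacy terms, without logarithms. The two middle columns give the resulting cost of privacy after tuning, for bounded $\|w_*\|_2$ and $\sigma$. Notation is in Section 3.

| Method | Privacy term $\times N^2\varepsilon^2$ | $\lambda_i=i^{-r}$, $r>1$ | $\lambda_i=e^{-i}$ | Scope of lower bound |
|---|---|---|---|---|
| DP-GLMtron [11] | $\operatorname{tr}(H)(\sigma^2+\Vert w_*\Vert_H^2)D^{\rm pri}_{\rm eff}$ | $(N\varepsilon)^{-\frac{2r}{2r+1}}$ | $(N\varepsilon)^{-1}$ | one algorithm |
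| DP-MBGLMtron [10] | $\operatorname{cond}(H)^2(\sigma^2+\Vert w_*\Vert_H^2)d^2$ | grows with $d$ | grows with $d$ | isotropic features |
| **DP-SFGLMtron** | $\sigma^2k^2+\lambda R^2D^2$ | $(N\varepsilon)^{-\frac{2r}{r+2}}$ | $(N\varepsilon)^{-2}$ | every envelope |

## 2 Related Work

**Private ReLU and Linear Regression.** The closest works are [11] and its follow-up [10], which is nearly optimal for well-conditioned features. For bounded features, dimension-free privacy terms of order $(N\varepsilon)^{-2/3}$ appear in [2, 21]. For linear regression, [1, 5] remove the condition number but need more than $d$ samples. Chen et al. [9] characterize private rates for general designs up to dimension-dependent factors, and also give worst-case dimension-free rates. Bombari et al. [3] take $d$ proportional to $N$. They prove minimax rates for well-conditioned data and scaling laws for private gradient descent under power-law spectra. Private kernel regression is studied in [19]. We know of no earlier characterization of the form (1). Our results concern prediction risk. In Euclidean error, even private mean estimation with unknown covariance is dimension-dependent [15].

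**Techniques.** GLMtron is due to [16], and [22] analyzed it for a ReLU under symmetric features. We use propose-test-release [12] and Gaussian noise shaped by the empirical covariance [4]. Stable outlier removal comes from [6, 18]. Filtering both leverages and residuals comes from [5], the closest precursor of our privacy mechanism. Polynomials in the ridge operator were used for non-private principal component regression in [14], and [17] shows the statistical benefit of sharp spectral cutoffs. Our lower bound builds on fingerprinting [7] and the score attack [8]. The new ingredients are a noise covariance that makes a high-order filter stable, a reweighting scheme for its non-monotone scores, and a score attack on a planted eigenvector.

## 3 Preliminaries

**Notations.** We write $\|v\|_A^2=v^\top Av$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. The data are $N$ independent copies of $(x,y)\in\mathbb R^d\times\mathbb R$. The matrix $H=\mathbb E[xx^\top]$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros. An algorithm outputs $w\in\mathbb R^d$, whose risk is $\mathcal L(w)=\frac12\mathbb E(\operatorname{ReLU}(x^\top w)-y)^2$. Throughout, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$.

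**Definition 3.1** (Differential Privacy [13]). An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(X)\in\mathcal E)\le e^\varepsilon\mathbb P(\mathcal A(X')\in\mathcal E)+\delta$ for all events $\mathcal E$ and all datasets $X,X'$ that differ in one record.

**Assumption 3.2** (Well-specified Model). $y=\operatorname{ReLU}(x^\top w_*)+z$ with $\mathbb E[z\mid x]=0$.

**Assumption 3.3** (Tails). There are $K\ge1$ and $a\ge1/2$ such that $\|x^\top v\|_{L_q}\le Kq^a\|v\|_H$ and $\|z\|_{L_q}\le Kq^a\sigma$ for all $v$ and all $q\ge2$.

**Assumption 3.4** (Symmetry). $\mathbb E[x\,|x^\top u|]=0$ for all $u$.

**Remark 1.** Assumption 3.4 follows from the first identity of [11, Assumption 3.6] with $u=v$. Assumption 3.3 is the moment form of the tail bounds used in the proof of [11, Lemma D.3]. Their Definition 3.5 is written with $\|H\|_2\|v\|_2^2$, but that proof uses $\|v\|_H^2$, as we do.

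Fix a level $\lambda>0$. Let $\pi_i=\min\{1,\lambda_i/\lambda\}$, and let $w_{*,i}$ be the coordinates of $w_*$ in the eigenbasis of $H$. Summing over positive eigenvalues, set

$$k^*=\#\{i:\lambda_i\ge\lambda\},\qquad D_\lambda=\sum_i\pi_i,\qquad D_{\rm eff}=\sum_i\pi_i^2,\qquad D_{\rm eff}^{\rm pri}=\sum_i\frac{\pi_i^2}{\lambda_i}.$$

At $\lambda=2/(\eta N)$, the last two are the effective dimensions of [11] for step size $\eta$. Within a factor of two, $D_\lambda$ is the degrees of freedom of ridge regression.

**Definition 3.5** (Valid Input). An input consists of $\sigma$ and positive numbers $(\lambda,k,D,R,\Lambda)$, where $k\le D$ is an integer and $\lambda\le\Lambda$. It is *valid* if Assumption 3.3 holds with this $\sigma$ and

$$\lambda_{k+1}\le\lambda,\qquad D_\lambda\le D,\qquad \sum_i\pi_iw_{*,i}^2\le R^2,\qquad \operatorname{tr}H\le\Lambda .$$

The third condition holds if $\|w_*\|_2\le R$. We fix an integer $\ell\ge100\log\frac{2N\Lambda}{\lambda\delta}$ and put $L=C_0K(2\ell)^{a+1}$, where $C_0$ is a large absolute constant. In our bounds, $\widetilde O$ and $\widetilde\Theta$ hide fixed powers of $L$.

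## 4 Proposed DP-SFGLMtron Algorithm

Let $r=2(y-\operatorname{ReLU}(x^\top w))$ and $e=w_*-w$. Since $2\operatorname{ReLU}(t)=t+|t|$,

$$r=x^\top e+\psi(x)+2z,\qquad \psi(x)=|x^\top w_*|-|x^\top w|.\tag{3}$$

Here $|\psi(x)|\le|x^\top e|$ and $\mathbb E[x\psi(x)]=0$. The GLMtron direction $xr$ therefore has mean $He$.

For a batch of size $n$, record weights $\omega_i\ge0$ and a level $\nu>0$, define

$$S=\frac1n\sum_i\omega_ix_ix_i^\top,\qquad g=\frac1n\sum_i\omega_ix_ir_i,\qquad P=S(S+\nu I)^{-1},$$

$$F_m=P^m(S+\nu I)^{-1},\qquad G=\sum_{m=0}^p2^mF_m,\qquad p=\lfloor\log_2(D/k)\rfloor .$$

Algorithm 1 takes $\ell$ steps of the form

$$w\leftarrow w+F_pg+\mathcal N(0,f^2G).$$

Each step uses a fresh batch and halves $\nu$. Compared with a ridge step, $F_p$ damps every direction whose empirical eigenvalue is below $\nu$ by a factor of at least $2^p\approx D/k$. This confines the effect of label noise to about $k$ directions.

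Both $F_p$ and $G$ depend on the private data. The influence of record $i$ on them and on $g$ is controlled by

$$h_i=\frac1nx_i^\top Gx_i,\qquad \rho_i=\sum_{m=0}^p2^m|x_i^\top F_mg|.\tag{4}$$

Algorithm 2 gradually removes weight from records with large scores. It releases the step only if a private test confirms that little weight was removed.

**Theorem 4.1** (Privacy Guarantee). *For every input with $N\varepsilon\ge L^{34}D$, valid or not, Algorithm 1 is $(\varepsilon,\delta)$-DP. It uses $\operatorname{poly}(N,d,\ell)$ real arithmetic and sampling operations.*

**Theorem 4.2** (Utility Guarantee Upper). *Suppose Assumptions 3.2–3.4 hold, the input is valid, and $N\varepsilon\ge L^{34}D$. With probability at least $1-e^{-\ell/3}\ge1-1/N$, the output $\hat w$ of Algorithm 1 satisfies*

$$\mathcal L(\hat w)-\mathcal L(w_*)\le\tfrac12\|\hat w-w_*\|_H^2\le L^{34}(\text{bias}+\text{variance}+\text{privacy}),$$

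*where*

$$\text{bias}=\sum_i\min\Big\{\lambda_i,\frac{\lambda^2}{\lambda_i}\Big\}w_{*,i}^2+\frac{\lambda R^2D_{\rm eff}}N,\qquad \text{variance}=\frac{\sigma^2k}N,\qquad \text{privacy}=\frac{\sigma^2k^2+\lambda R^2D^2}{N^2\varepsilon^2}.$$

**Remark 2.** To compare with [11, Theorem 4.2], take $\lambda=2/(\eta N)$, $k=k^*$, $D=D_\lambda$ and the smallest valid $R$. (If $k^*=0$, the zero predictor already meets their bound.) The bias then agrees with theirs up to constants, and the variance has $k^*\le D_{\rm eff}$ in place of $D_{\rm eff}$. By their Algorithm 1 and Lemma D.3, $\Gamma^2\gtrsim\operatorname{tr}(H)(\sigma^2+\|w_*\|_H^2)$. Cauchy–Schwarz gives $\operatorname{tr}(H)D^{\rm pri}_{\rm eff}\ge D_\lambda^2$, so

$$\Gamma^2D^{\rm pri}_{\rm eff}\ \gtrsim\ (\sigma^2+\|w_*\|_H^2)D_\lambda^2\ \ge\ \sigma^2k^2+\lambda R^2D^2.$$

If our sample-size condition fails, the same display shows that the zero predictor attains (2) up to logarithms. The condition therefore loses nothing in this comparison.

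**The Role of the Eigenvalues.** Fix $R,\sigma>0$ and an envelope $\mu_1\ge\dots\ge\mu_d\ge0$ with $\mu_1>0$, padded with zeros. Let $\mathcal P$ be the class of models with $x\sim\mathcal N(0,H)$, $\lambda_i\le\mu_i$ for all $i$, $\|w_*\|_2\le R$, and independent noise $z\sim\mathcal N(0,\sigma^2)$. These models satisfy our assumptions with $K=1$ and $a=1/2$. The minimax risk $\mathcal R^*$ is the infimum of all $t>0$ such that some $(\varepsilon,\delta)$-DP algorithm has excess risk at most $t$ with probability at least $0.99$ on every model in $\mathcal P$.

**Corollary 4.3.** *Let $\ell=\lceil100\log(2N^3(1+R^2\mu_1/\sigma^2)/\delta)\rceil$. If $\Psi\le\sigma^2/L^{69}$, then $\mathcal R^*\le L^{69}\Psi$. Algorithm 1 attains this bound on every model that satisfies Assumptions 3.2–3.4, $\lambda_i\le\mu_i$ and $\|w_*\|_2\le R$.*

No private algorithm does substantially better.

**Theorem 4.4** (Utility Guarantee Lower). *There is an absolute constant $c>0$ such that, for every envelope and every $\delta\le cN^{-1.1}$,*

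$$\mathcal R^*\ge c\min\{\sigma^2,\ R^2\mu_1,\ \Psi\}.$$

**Corollary 4.5.** *Let $\delta\le cN^{-1.1}$. If $\Psi\le\sigma^2/L^{69}$ or $R^2\mu_1=O(\sigma^2)$, then $\mathcal R^*=\widetilde\Theta(\min\{R^2\mu_1,\Psi\})$. In particular, for $R=\sigma=1$, $d\ge N\ge1/\varepsilon$ and fixed $r$:*

1. *If $\mu_i=i^{-r}$ with $r>1$, then $\mathcal R^*=\widetilde\Theta\big(N^{-\frac r{r+1}}+(N\varepsilon)^{-\frac{2r}{r+2}}\big)$.*
2. *If $\mu_i=e^{-i}$, then $\mathcal R^*=\widetilde\Theta\big(N^{-1}+(N\varepsilon)^{-2}\big)$.*
3. *If $\mu_i=i^{-r}$ with $0<r<1$, then $\mathcal R^*=\widetilde\Theta\big(\min\{1,\ N^{-\frac r{r+1}}+(N\varepsilon)^{-\frac{2r}{r+2}}+\frac{d^{1-r}}{N\varepsilon}\}\big)$.*

**Remark 3.** At constant $\varepsilon$, [11, Corollary 4.3] states the rates $N^{-r/(2r+1)}$ and $N^{-1/2}$ in the first two cases. We obtain the non-private rates $N^{-r/(r+1)}$ and $N^{-1}$. The third case shows why the high-order filter matters. For $r=1/2$, $d=N^{4/3}$ and $\varepsilon=1$, the minimax rate is $N^{-1/3}$. Substituting $D_\lambda$ for $d$ in the optimal finite-dimensional rate would give at best $\min_\lambda\{\lambda+D_\lambda^2/N^2\}\asymp N^{-2/9}$.

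## 5 Adaptive DP-SFGLMtron

Algorithm 1 takes six scalar inputs that describe the distribution. They can be chosen privately by comparing candidates on fresh data.

**Theorem 5.1** (Privacy and Utility Guarantee). *Let $\ell\ge100\log(2N/\delta)$. There are an absolute constant $C$ and a $\operatorname{poly}(N,d,\ell)$-time $(\varepsilon,\delta)$-DP algorithm, given only $\varepsilon,\delta,\ell,K,a$, with the following property. Under Assumptions 3.2–3.4, fix any valid input with $\lambda,R,\Lambda,\sigma\in[2^{-\ell},2^\ell]$ and $N\varepsilon\ge L^CD$. With probability at least $1-1/N$, the excess risk is at most $L^C(\text{bias}+\text{variance}+\text{privacy})$ for that input.*

## 6 Conclusions

Up to logarithmic factors, (1) is the minimax excess risk of private ReLU regression below the noise level, for every eigenvalue envelope. It is attained in polynomial time. The leading eigenvalues cost as much as a $k$-dimensional isotropic problem, and the remaining ones enter through their maximum and their sum.

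## Limitations

The logarithmic exponents are large and not optimized, and we report no experiments. The lower bound concerns algorithms that output a parameter vector. It is a worst case over covariances below an envelope, and it does not determine the risk when that risk exceeds $\sigma^2$.

## References

[1] P. Anderson, A. Bakshi, M. Majid, S. Tiegel. Sample-optimal private regression in polynomial time. arXiv:2503.24321, 2025.

[2] R. Arora, R. Bassily, C. Guzmán, M. Menart, E. Ullah. Differentially private generalized linear models revisited. NeurIPS, 2022.

[3] S. Bombari, J. Luo, I. Seroussi, M. Mondelli. High-dimensional private linear regression with optimal rates. arXiv:2505.16329, 2025.

[4] G. Brown, M. Gaboardi, A. Smith, J. Ullman, L. Zakynthinou. Covariance-aware private mean estimation without private covariance estimation. NeurIPS, 2021.

[5] G. Brown, J. Hayase, S. Hopkins, W. Kong, X. Liu, S. Oh, J. C. Perdomo, A. Smith. Insufficient statistics perturbation: Stable estimators for private least squares. COLT, 2024.

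[6] G. Brown, S. Hopkins, A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. COLT, 2023.

[7] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.

[8] T. T. Cai, Y. Wang, L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152, 2023.

[9] F. Chen, J. Li, A. Rakhlin, D. Simchi-Levi. Beyond covariance matrix: The statistical complexity of private linear regression. arXiv:2502.13115, 2025.

[10] M. Ding, M. Lei, S. Wang, T. Zheng, D. Wang, J. Xu. Nearly optimal differentially private ReLU regression. UAI, 2025.

[11] M. Ding, M. Lei, L. Zhu, S. Wang, D. Wang, J. Xu. Revisiting differentially private ReLU regression. NeurIPS, 2024.

[12] C. Dwork, J. Lei. Differential privacy and robust statistics. STOC, 2009.

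[13] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[14] R. Frostig, C. Musco, C. Musco, A. Sidford. Principal component projection without principal component analysis. ICML, 2016.

[15] R. Gaucher, E. Linder, A. Smith, J. Ullman, L. Zakynthinou. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615, 2026.

[16] S. Kakade, V. Kanade, O. Shamir, A. Kalai. Efficient learning of generalized linear and single index models with isotonic regression. NeurIPS, 2011.

[17] J. Kim, H. Fu, P. Bartlett, J. D. Lee, J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440, 2026.

[18] R. Kuditipudi, J. Duchi, S. Haque. A pretty fast algorithm for adaptive private mean estimation. COLT, 2023.

[19] B. Lee, C. Park, J. Ahn. Optimal differentially private kernel learning with random projection. arXiv:2507.17544, 2025.

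[20] M. Rudelson, R. Vershynin. Sampling from large matrices: An approach through geometric functional analysis. Journal of the ACM, 54(4), 2007.

[21] H. Shen, C.-L. Wang, Z. Xiang, Y. Ying, D. Wang. Differentially private non-convex learning for multi-layer neural networks. arXiv:2310.08425, 2023.

[22] J. Wu, D. Zou, Z. Chen, V. Braverman, Q. Gu, S. Kakade. Finite-sample analysis of learning high-dimensional single ReLU neuron. ICML, 2023.

## A Algorithms

**Algorithm 1** DP-SFGLMtron

1. Set $n=\lfloor N/\ell\rfloor$, $p=\lfloor\log_2(D/k)\rfloor$, $\theta=L^6D/n$, $V=\sigma\sqrt{k/n}+\sigma k/(n\varepsilon)$ and $w_0=0$.
2. For $t=1,\dots,\ell$:
   - Set $\nu_t=3\lambda2^{\ell-t}$, $E_t=L\sqrt{\nu_t}R+L^{15}V$ and $\tau_t=L^52^p\big(E_t+\sigma\sqrt{k/n}+\sigma k/D\big)$.
   - Take $n$ unused records and compute $r_i=2(y_i-\operatorname{ReLU}(x_i^\top w_{t-1}))$.
   - Set $w_t=w_{t-1}+\text{DP-Filter}(\{(x_i,r_i)\},\nu_t,\tau_t)$.
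3. Return $w_\ell$.

DP-Filter with arguments $\nu,\tau$ uses the scores

$$Q_i^t(\omega)=1+\sqrt{h_i/\theta}+\beta_t\rho_i/\tau,\qquad t=0,\dots,J=\ell^2+\ell+1 .$$

For $t\le\ell^2$, the quantities (4) are computed at level $\nu2^{\ell-t/\ell}$ and $\beta_t=0$. For $t>\ell^2$, they are computed at level $\nu$ and $\beta_t=2^{t-J}$. Weights are reduced by the function

$$\phi(Q)=1-\min\big\{1,\ ((Q/6)^\ell-2^{-\ell})_+\big\}.$$

It equals $1$ for $Q\le3$ and $0$ for $Q\ge9$. Its one-sided derivatives satisfy

$$Q|\phi'(Q)|\le\ell\,(1-\phi(Q)+2^{-\ell}).\tag{5}$$

**Algorithm 2** DP-Filter

1. Replace each record with $\|x_i\|_2^2>L^2\Lambda$ or $|r_i|>\tau$ by $(0,0)$. Set $\omega^0=(1,\dots,1)$.
2. For $t=1,\dots,J$ and all $i$, set $\omega_i^t=\omega_i^{t-1}\phi(Q_i^t(\omega^{t-1}))$.
3. Let $Z=n-\sum_i\omega_i^J$ and $Z_0=L^2/\varepsilon$. If $\min\{Z,Z_0\}+\operatorname{Lap}(8/\varepsilon)>Z_0/2$, return $0$.
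4. Let $f=L^22^{-p}\tau\sqrt{\theta/n}/\varepsilon$. Return a sample from $\mathcal N(F_pg,f^2G)$, computed with weights $\omega^J$ at level $\nu$.

## B Supporting Lemmas

The letter $C$ denotes absolute constants that do not depend on $C_0$. We take $C_0$ large enough that one factor $L$ absorbs any factor $C\ell^{3/2}$ that occurs below. The choice of $\ell$ and the condition $N\varepsilon\ge L^{34}D$ give

$$p+2\le\ell,\quad \max\{n,\Lambda/\lambda\}\le2^\ell,\quad n\ge N/L,\quad n\varepsilon\ge L^{33}D,\quad \theta\le\varepsilon/L^4,\quad D/2<2^pk\le D .$$

**Lemma B.1.** *We have $\mathcal L(w)-\mathcal L(w_*)\le\frac12\|w-w_*\|_H^2$. If $x$ and $-x$ have the same law, then also $\mathcal L(w)-\mathcal L(w_*)\ge\frac18\|w-w_*\|_H^2$.*

**Proof.** The excess risk is $\frac12\mathbb E\,b(x)^2$, where $b(x)=\operatorname{ReLU}(x^\top w)-\operatorname{ReLU}(x^\top w_*)$. Use $|b(x)|\le|x^\top(w-w_*)|$ and $b(x)-b(-x)=x^\top(w-w_*)$. ∎

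**Lemma B.2.** *Let $n\le N$, and fix a matrix $A$ and a vector $v$. Each of the following inequalities holds with probability at least $1-e^{-\ell}$.*

*(a) $|z|\le L\sigma$, and $\|Ax\|_2^2\le L^2\operatorname{tr}(AHA^\top)$. The latter also holds for any centered Gaussian vector, with its covariance in place of $H$.*

*(b) If $|\psi(x)|\le|x^\top v|$ and $\zeta=\frac1n\sum_ix_i\psi(x_i)-\mathbb E[x\psi(x)]$, then $\|A\zeta\|_2\le L^2\|v\|_H\sqrt{\operatorname{tr}(AHA^\top)/n}$.*

*(c) If the vectors $u_i$ are functions of $x_1,\dots,x_n$, then $\|\sum_iu_iz_i\|_2^2\le L^2\sigma^2\sum_i\|u_i\|_2^2$.*

*(d) If $M=H+\nu I$ and $\operatorname{tr}(HM^{-1})\le D\le n/L^2$, then $\|M^{-1/2}(\frac1n\sum_ix_ix_i^\top-H)M^{-1/2}\|_2\le L\sqrt{D/n}$.*

**Proof.** By Markov's inequality it suffices to bound $L_\ell$ norms. Minkowski's inequality, applied to the squared coordinates of $Ax$, bounds the $L_q$ norm of $\|Ax\|_2$ by $Kq^a\sqrt{\operatorname{tr}(AHA^\top)}$. This proves (a).

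For independent vectors $Y_i$, symmetrization and Khintchine's inequality give

$$\Big\|\,\big\|\textstyle\sum_i(Y_i-\mathbb EY_i)\big\|_2\Big\|_{L_\ell}\le2\sqrt\ell\,\Big\|\big(\textstyle\sum_i\|Y_i\|_2^2\big)^{1/2}\Big\|_{L_\ell}.\tag{6}$$

For (b), take $Y_i=Ax_i\psi(x_i)$. By Minkowski and Cauchy–Schwarz, the right side is at most $2\sqrt{\ell n}K^2(2\ell)^{2a}\|v\|_H\sqrt{\operatorname{tr}(AHA^\top)}$. For (c), normalize $\sum_i\|u_i\|_2^2=1$, apply (6) conditionally on the $x_i$, and use $\|\max_i|z_i|\|_{L_\ell}\le n^{1/\ell}K\ell^a\sigma\le2K\ell^a\sigma$.

For (d) we use Rudelson's inequality (see [20]) on the span of $n$ fixed vectors $u_i$. For random signs $\epsilon_i$ and $\ell\ge\log n$, it bounds the $L_\ell$ norm of $\|\sum_i\epsilon_iu_iu_i^\top\|_2$ by $C\sqrt\ell\max_i\|u_i\|_2\|\sum_iu_iu_i^\top\|_2^{1/2}$. Take $u_i=M^{-1/2}x_i$, and let $\Delta$ be the $L_\ell$ norm of the left side of (d). Symmetrization and Cauchy–Schwarz give $\Delta\le b\sqrt{1+\Delta}$, where $b=C\sqrt\ell K(2\ell)^a\sqrt{D/n}\le\frac L6\sqrt{D/n}\le1$. Hence $\Delta\le2b$. ∎

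The next fact is standard; compare [4, 6].

**Lemma B.3.** *There is an absolute $c_1>0$ such that the following holds. Let $\mathbb P_j=\mathcal N(m_j,\Sigma_j)$ for $j=0,1$. If $\|m_1-m_0\|_{\Sigma_0^{-1}}$ and $\|\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}\|_F$ are at most $\gamma=c_1\varepsilon/\log(2/\delta)$, then $\mathbb P_1(\mathcal E)\le e^{\varepsilon/2}\mathbb P_0(\mathcal E)+\delta$ for all $\mathcal E$.*

**Proof.** After an affine map, $\mathbb P_0=\mathcal N(0,I)$ and $\mathbb P_1=\mathcal N(m,\operatorname{diag}(1+b_i))$ with $\|m\|_2,\|b\|_2\le\gamma\le\frac12$. Under $\mathbb P_1$, the log likelihood ratio has the law of

$$\tfrac12\|m\|_2^2+\tfrac12\sum_i(b_i-\log(1+b_i))+\sum_im_i\sqrt{1+b_i}\,\xi_i+\tfrac12\sum_ib_i(\xi_i^2-1),$$

with $\xi$ standard Gaussian. The first two terms total at most $\gamma^2$. By Gaussian and Bernstein tail bounds, the rest is at most $C\gamma\log(2/\delta)$ with probability $1-\delta$. For small $c_1$ the total is at most $\varepsilon/2$. ∎

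## C DP-SFGLMtron

For small $|\alpha|$, we have $\sum_{m\ge0}\alpha^mF_m=(\nu I+(1-\alpha)S)^{-1}$. Let $\bar F_m$ be defined in the same way from another positive semidefinite matrix $\bar S$. Comparing coefficients in the resolvent identity gives

$$F_m-\bar F_m=\sum_{s+s'=m-1}F_s(S-\bar S)\bar F_{s'}-\sum_{s+s'=m}F_s(S-\bar S)\bar F_{s'}.\tag{7}$$

### C.1 Privacy Guarantee

This subsection makes no distributional assumption. We write $|\partial_jX|\le b_j$ to mean that $|\dot X|\le\sum_jb_j|\dot\omega_j|$ almost everywhere along each Lipschitz path of nonnegative weights, and likewise for norms. All quantities below are locally Lipschitz in $\omega$.

**Lemma C.1** (Influence of One Record). *At every level,*

*(a) $|\partial_jh_i|\le3h_ih_j$ and $|\partial_j\rho_i|\le\sqrt{h_ih_j}\,(|r_j|+3\rho_j)$;*

*(b) $\|G^{-1/2}(\partial_jG)G^{-1/2}\|_F\le3\ell^2h_j$ and $\|\partial_j(F_pg)\|_{G^{-1}}\le2^{-p}\sqrt{h_j/n}\,(|r_j|+3\rho_j)$;*

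*(c) if all $|r_j|\le\tau$, then $|\partial_j\log Q_i^t|\le5\theta(Q_j^t)^2$.*

**Proof.** We have $\partial_jg=x_jr_j/n$, and by (7),

$$n\,\partial_jF_m=\sum_{s+s'=m-1}F_sx_jx_j^\top F_{s'}-\sum_{s+s'=m}F_sx_jx_j^\top F_{s'}.\tag{8}$$

When (8) is multiplied by $2^m$ and summed over $m\le p$, the coefficients of each pair $(s,s')$ have absolute values totalling at most $3\cdot2^{s+s'}$. Put $c_s=x_i^\top F_sx_j/n$. Since $F_s\succeq0$, Cauchy–Schwarz gives

$$\textstyle\sum_{s\le p}2^s|c_s|\le\sqrt{h_ih_j}.\tag{9}$$

Now $|\partial_jh_i|\le3(\sum_s2^s|c_s|)^2$ and $|\partial_j\rho_i|\le(\sum_s2^s|c_s|)(|r_j|+3\rho_j)$. This proves (a).

The matrices $F_s$ and $G$ commute and $2^sF_s\preceq G$. Hence $\|F_sx_j\|_{G^{-1}}\le2^{-s}\sqrt{nh_j}$. Inserting this in (8) bounds the first quantity in (b) by $3(p+1)^2h_j$. It bounds the second by

$$\sqrt{h_j/n}\,\Big(2^{-p}|r_j|+\sum_{s'\le p}(2^{s'+1-p}+2^{s'-p})|x_j^\top F_{s'}g|\Big),$$

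which is the claim.

Finally, $h_j\le\theta Q_j^2$ and $\beta_t(1+3\rho_j/\tau)\le3Q_j$. So (a) gives $|\partial_jQ_i|\le\frac32\theta Q_iQ_j^2+3\theta Q_iQ_j^2$, which proves (c). ∎

Consider two neighboring batches after line 1 of Algorithm 2. List their $n-1$ shared records first and their two differing records last. For $\alpha\in[0,1]$, run line 2 on these $n+1$ records, keeping the normalization $1/n$, from

$$\omega^0(\alpha)=(1,\dots,1,1-\alpha,\alpha).$$

The endpoints reproduce the two actual runs. Each $\omega^t$ is Lipschitz in $\alpha$, and dots now denote derivatives in $\alpha$.

**Lemma C.2** (Bounded Scores). *Suppose $Z(\alpha)\le Z_0$. Then $Q_i^t(\omega^t)\le18$ whenever $\omega_i^t>0$, and $Q_i^t(\omega^{t-1})\le36$ whenever $\omega_i^{t-1}>0$.*

**Proof.** We use induction on $t$. At $t=0$, $h_i\le2^{p+1}L^2\Lambda/(n\nu2^\ell)\le\theta$, so $Q_i^0\le2$.

Assume the first claim at $t-1$. We check that $Q_i^t\le2Q_i^{t-1}$ at $\omega^{t-1}$, on its support.

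- For $t\le\ell^2$, the level is divided by $2^{1/\ell}$. So $G$ grows by a factor of at most $2^{(p+1)/\ell}\le2$.
- For $t=\ell^2+1$, (9) gives $\rho_i\le\tau\sum_j\omega_j^{t-1}\sqrt{h_ih_j}\le18^2\theta n\tau$. The new term $2^{-\ell}\rho_i/\tau$ is therefore at most $1$.
- For larger $t$, only $\beta_t$ changes, and it doubles.

This proves the second claim at $t$.

Now move linearly from $\omega^{t-1}$ to $\omega^t$. The segment has $\ell_1$-length at most $Z_0$ and changes only coordinates in the support of $\omega^{t-1}$. While the scores $Q^t$ on that support stay at most $72$, Lemma C.1(c) shows that their logarithms change by at most $5\cdot72^2\theta Z_0<\log2$. They start at most $36$, so by continuity they never reach $72$ and never double. A record with $\omega_i^t>0$ had $Q_i^t(\omega^{t-1})<9$, so its score ends below $18$. ∎

**Lemma C.3** (Stable Weights). *For almost every $\alpha$ with $Z(\alpha)\le Z_0$, we have $\|\dot\omega^J\|_1\le4$. Consequently $\min\{Z,Z_0\}$ is $4$-Lipschitz on $[0,1]$.*

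**Proof.** A nonnegative function has zero derivative at any interior zero where it is differentiable. So only the support of $\omega^{t-1}$ contributes to $\dot\omega^{t-1}$ and $\dot\omega^t$. On that support, Lemmas C.1(c) and C.2 give

$$\Big|\frac{d}{d\alpha}\log Q_i^t(\omega^{t-1})\Big|\le C\theta\|\dot\omega^{t-1}\|_1.$$

Let $Z^t=\|\omega^{t-1}-\omega^t\|_1$. The product rule, (5) and $n2^{-\ell}\le1$ yield

$$\|\dot\omega^t\|_1\le\big(1+C\theta\ell(Z^t+1)\big)\|\dot\omega^{t-1}\|_1 .$$

Since $\|\dot\omega^0\|_1=2$ and $\sum_tZ^t=Z\le Z_0$, we get $\|\dot\omega^J\|_1\le2\exp(C\theta\ell(Z_0+J))\le4$. The function $\min\{Z,Z_0\}$ is absolutely continuous. Its derivative vanishes where $Z>Z_0$ and has magnitude at most $4$ almost everywhere else. ∎

**Proof of Theorem 4.1.** By Lemma C.3, the test in line 3 is $(\varepsilon/2,0)$-DP.

Suppose first that $Z(\alpha)\ge Z_0$ for some $\alpha$. Then $\min\{Z,Z_0\}\ge Z_0-4$ at both endpoints. Each run passes the test with probability at most $e^{-(L^2/2-4)/8}\le\delta$. The outputs are thus within total variation distance $\delta$.

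Otherwise Lemmas C.2 and C.3 apply along the whole path. On the support of $\omega^J$ we have $h_j\le18^2\theta$ and $\rho_j\le18\tau$. Lemma C.1(b) gives, almost everywhere,

$$\|G^{-1/2}\dot GG^{-1/2}\|_F\le C\ell^2\theta\le\frac{C\varepsilon}{L^2},\qquad \Big\|\frac d{d\alpha}(F_pg)\Big\|_{(f^2G)^{-1}}\le\frac{C2^{-p}\tau\sqrt{\theta/n}}f=\frac{C\varepsilon}{L^2}.$$

The first bound implies $G(\alpha)\preceq2G(\alpha')$ for all $\alpha,\alpha'$. We may therefore integrate both bounds in the metric of either endpoint, losing a factor of at most two. Lemma B.3 then applies in both directions, and composition with the test gives $(\varepsilon,\delta)$-DP.

Each record enters one call of DP-Filter. Earlier iterates do not depend on that record, and later iterates are post-processing of that call. So Algorithm 1 is $(\varepsilon,\delta)$-DP. It performs $\operatorname{poly}(\ell)$ matrix products, inversions and factorizations, which gives the running time. ∎

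### C.2 Utility Guarantee

Set $\kappa=\sqrt{D_{\rm eff}/n}+D/(n\varepsilon)$, so that $\kappa\le L^{-16}$. For a level $\nu\ge3\lambda$, define

$$M=H+\nu I,\qquad \bar P=HM^{-1},\qquad \bar F_m=\bar P^mM^{-1},\qquad W=H+\nu H(H+\lambda I)^{-1}.$$

Comparing eigenvalues gives

$$H\preceq W\preceq M,\qquad \operatorname{tr}(HM^{-1})\le D,\qquad \operatorname{tr}(WM^{-1})\le2D,\qquad \operatorname{tr}(WM^{-2}H)\le2D_{\rm eff}.\tag{10}$$

**Lemma C.4** (One Step). *Fix $w$ such that $e=w_*-w$ has $\|e\|_H\le E$. Run DP-Filter on a fresh batch with $\nu\ge3\lambda$ and $\tau=L^52^p(E+\sigma\sqrt{k/n}+\sigma k/D)$. With probability at least $1-2n\ell^2e^{-\ell}$, it returns $\bar P^{p+1}e+\eta$ with $\|\eta\|_W\le L^{13}(\kappa E+V)$.*

**Proof.** We use at most $2n\ell^2$ events, each failing with probability at most $e^{-\ell}$, and work on their intersection. All quantities are computed from the original records. Step 3 shows that line 1 changes none of them. By Lemma B.2(a), for all $i$,

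$$\|x_i\|_2^2\le L^2\Lambda,\qquad \|x_i\|_{M^{-1}}^2\le L^2D,\qquad |x_i^\top e|\le LE,\qquad |z_i|\le L\sigma .$$

In Steps 1 and 2, $\omega$ is the all-ones vector, or that vector with one entry set to zero.

*Step 1: traces.* Lemma B.2(d) gives $\|M^{-1/2}(S-H)M^{-1/2}\|_2\le L\sqrt{D/n}+L^2D/n\le\frac12$. Hence $M\preceq2(S+\nu I)$ and $S\preceq\frac32H+\frac\nu2I$. The $(k+1)$-st eigenvalue of $S$ is therefore at most $\nu$, so at most $k$ eigenvalues of $P$ exceed $\frac12$. Also $\operatorname{tr}P\le2\operatorname{tr}(SM^{-1})\le2L^2D$. Thus

$$\operatorname{tr}P^m\le k+2^{2-m}L^2D\qquad(m\ge1).\tag{11}$$

By (10), $\operatorname{tr}(WF_0)\le4D$ and $\operatorname{tr}(WF_m)\le2\operatorname{tr}P^m$. Since $2^pk\le D$,

$$\operatorname{tr}(HG)\le\operatorname{tr}(WG)\le4D+10pL^2D\le L^3D.\tag{12}$$

On the same event, this argument applies at every level above $\nu$.

*Step 2: filtered gradients.* Write $g=g^x+g^z$, where $g^z=\frac2n\sum_i\omega_ix_iz_i$. Lemma B.2(c) gives

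$$\|F_mg^z\|_M^2\le\frac{4L^2\sigma^2}n\operatorname{tr}(F_mMF_mS)\le\frac{8L^2\sigma^2}n\operatorname{tr}P^{2m+1}.$$

For $m\le p$, (11) and $D<2^{p+1}k$ give $4^m\operatorname{tr}P^{2m+1}\le5L^24^pk$. Therefore

$$2^m\|F_mg^z\|_M\le7L^22^p\sigma\sqrt{k/n}.\tag{13}$$

By (3), $|r_i-2z_i|\le2LE$. Cauchy–Schwarz then gives $|u^\top g^x|\le2LE\|u\|_S$ for all $u$, and so

$$\|F_mg^x\|_M\le\sqrt2\,\|g^x\|_{(S+\nu I)^{-1}}\le3LE.\tag{14}$$

*Step 3: no weight is removed.* Fix $i$, set $\omega_i=0$, and set the other weights to $1$. Then $G$ and $F_mg$ are independent of record $i$. Apply Lemma B.2(a) conditionally on the other records. By (12), $h_i\le L^5D/n=\theta/L$ at each of the $\ell^2+1$ levels. At level $\nu$, (13) and (14) give

$$\rho_i\le L\sum_m2^m\|F_mg\|_H\le L^42^p\big(E+\sigma\sqrt{k/n}\big).$$

Moreover, $|r_i|\le2L(E+\sigma)\le4L2^p(E+\sigma k/D)$. Hence $|r_i|+3\rho_i\le4\tau/L$.

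Now raise $\omega_i$ from $0$ to $1$. If $x_i=0$, nothing changes. Otherwise Lemma C.1(a) shows that $1/h_i$ changes by at most $3$, so $h_i\le\theta$ throughout. By the same lemma, $|r_i|+3\rho_i$ grows by a factor of at most $e^{3\theta}$, so it stays below $\tau$.

Thus line 1 alters no record, and every score at the all-ones vector is at most $3$. All weights remain $1$ and $Z=0$. The test passes except with probability $e^{-L^2/16}\le e^{-\ell}$.

*Step 4: the error.* Now all weights equal $1$. By (3), $g=Se+\zeta_0+g^z$, where $\zeta_0=\frac1n\sum_ix_i\psi(x_i)$. Since $P-\bar P=\nu F_0(S-H)\bar F_0$, telescoping $P^{p+1}-\bar P^{p+1}$ gives

$$F_pg-\bar P^{p+1}e=\sum_{m=0}^pF_m(S-H)\,\nu\bar F_{p-m}e+F_p\zeta_0+F_pg^z .$$

We have $\|\nu\bar F_{p-m}e\|_H\le E$. So each of the first $p+2$ terms has the form $F_m\zeta$, with $\zeta$ as in Lemma B.2(b) and $\|v\|_H\le E$. That lemma and (10) give

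$$\|\bar F_m\zeta\|_W\le\|M^{-1}\zeta\|_W\le L^2E\sqrt{2D_{\rm eff}/n},\qquad \|\zeta\|_{M^{-1}}\le L^2E\sqrt{D/n}.$$

Next, $0\preceq F_s\preceq2M^{-1}$ and $0\preceq\bar F_s\preceq M^{-1}$. By (7) and Lemma B.2(d),

$$\|(F_m-\bar F_m)\zeta\|_M\le2(2m+1)L\sqrt{D/n}\,\|\zeta\|_{M^{-1}}\le L^4ED/n.$$

These $p+2$ terms therefore total at most $L^5\kappa E$ in $W$-norm. By (13), $\|F_pg^z\|_W\le7L^2V$. By Lemma B.2(a) and (12), the Gaussian noise has $W$-norm at most

$$Lf\sqrt{L^3D}=L^{25/2}\frac D{n\varepsilon}\big(E+\sigma\sqrt{k/n}+\sigma k/D\big)\le L^{25/2}(\kappa E+V).$$

Adding the three bounds proves the lemma. ∎

**Proof of Theorem 4.2.** Let $e_t=w_*-w_t$ and $B_t=I-\bar P_t^{p+1}$, where the subscript $t$ on a matrix refers to level $\nu_t$. These matrices commute with $H$ and with each other. They satisfy $0\preceq B_t\preceq I$ and $B_t\preceq\ell\nu_tM_t^{-1}$. Hence, for every $s$,

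$$B_tHB_t\preceq\ell\nu_tH(H+\lambda I)^{-1}\preceq\ell\frac{\nu_t}{\nu_s}W_s.\tag{15}$$

We show by induction that $\|e_{t-1}\|_H\le E_t$, applying Lemma C.4 conditionally on the earlier rounds. Initially, $\|e_0\|_H^2\le\Lambda R^2\le E_1^2$. Suppose the conclusion of Lemma C.4 holds in rounds $1,\dots,t$. Then $e_s=B_se_{s-1}-\eta_s$ for $s\le t$. Unrolling this recursion and using (15),

$$\|e_t\|_H\le\|B_tw_*\|_H+\sqrt\ell\,L^{13}\sum_{s\le t}\sqrt{\nu_t/\nu_s}\,(\kappa E_s+V).$$

Here $\kappa E_s+V\le\kappa L\sqrt{\nu_s}R+2V$ and $\sum_{s\le t}\sqrt{\nu_t/\nu_s}\le4$. Therefore

$$\|e_t\|_H\le\|B_tw_*\|_H+L^{15}(\kappa\sqrt{\nu_t}R+V).\tag{16}$$

By (15) and validity, $\|B_tw_*\|_H\le\sqrt{\ell\nu_t}R$. Since $L^{15}\kappa\le1$ and $\nu_t=2\nu_{t+1}$, the right side of (16) is at most $E_{t+1}$. This completes the induction. The total failure probability is at most $2N\ell^2e^{-\ell}\le e^{-\ell/3}$.

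At $t=\ell$ we have $\nu_\ell=3\lambda$. The eigenvalue of $B_\ell$ corresponding to $\lambda_i$ is at most $3\ell\min\{1,\lambda/\lambda_i\}$. So

$$\|B_\ell w_*\|_H^2\le9\ell^2\sum_i\min\{\lambda_i,\lambda^2/\lambda_i\}w_{*,i}^2.$$

Square (16), use $n\ge N/L$, and apply Lemma B.1. ∎

## D Lower Bound

Fix an $(\varepsilon,\delta)$-DP algorithm with excess risk at most $t$ with probability $0.99$ on $\mathcal P$. Put $\lambda=800t/R^2$. By Lemma B.1, on every model in $\mathcal P$,

$$\mathbb P\big(\|\hat w-w_*\|_H^2\le\lambda R^2/100\big)\ge0.99.\tag{17}$$

We may assume $\lambda R^2\le\sigma^2$ and $5\lambda\le\mu_1$, since otherwise the bound on $t$ is immediate. The condition on $\delta$ gives $N\delta^{21/22}\le c^{21/22}N^{-1/20}$.

Below, the model is drawn from a prior. Let $A$ be a function of the output, the model, the data and any latent variables. For a given record $i$, let $A'$ be the same function evaluated at the output of a run in which record $i$ is replaced by a fresh sample. All other arguments of $A'$ are unchanged.

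**Lemma D.1.** *If $\|A\|_{L_{22}},\|A'\|_{L_{22}}\le m$, then $\mathbb EA\le\mathbb EA'+2\varepsilon\,\mathbb E|A'|+4m\delta^{21/22}$.*

**Proof.** Conditioning on everything except the algorithm's coins shows that the laws of $A$ and $A'$ satisfy the DP inequality in both directions. Integrating tails up to $b=m\delta^{-1/22}$ gives

$$\mathbb EA_+\le e^\varepsilon\mathbb EA'_++\delta b+m^{22}b^{-21}=e^\varepsilon\mathbb EA_+'+2m\delta^{21/22}.$$

In the same way, $\mathbb EA_-\ge e^{-\varepsilon}\mathbb EA'_--2m\delta^{21/22}$. Subtract, and use $\varepsilon\le1$. ∎

**Lemma D.2** (Leading Eigenvalues). *If $\mu_k\ge\lambda$, then $\sigma^2k/N\le7\lambda R^2$ and $\sigma k/(N\varepsilon)\le10\sqrt\lambda R$.*

**Proof.** Work in $k$ coordinates with $H=\lambda I_k$. Draw $w_*$ uniformly from $[-R/\sqrt k,R/\sqrt k]^k$. Project $\hat w$ onto the ball of radius $R$ in these coordinates, which preserves privacy and (17). Then $\mathbb E\|\hat w-w_*\|_2\le0.12R$, so $\mathbb E[\hat w^\top w_*]\ge R^2/3-0.12R^2\ge R^2/5$.

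The score of record $i$ is $s_i=\sigma^{-2}z_i\mathbf 1[x_i^\top w_*>0]x_i$. Given $w_*$, the scores are independent and centered, with covariance at most $(\lambda/\sigma^2)I_k$. Let $U=\frac12\operatorname{diag}(R^2/k-w_{*,j}^2)$, so that $\|U\|_2\le R^2/(2k)$. The likelihood is locally Lipschitz in $w_*$, and $U_{jj}$ vanishes at both ends of the $j$-th interval. Integration by parts in each coordinate gives

$$\frac{R^2}5\le\mathbb E[\hat w^\top w_*]=\sum_i\mathbb EA_i,\qquad A_i=\hat w^\top Us_i .$$

By Cauchy–Schwarz, the sum is at most $R^3\sqrt{Nk\lambda}/(2k\sigma)$. This proves the first claim.

Independence gives $\mathbb EA_i'=0$ and $\mathbb E|A_i'|\le R^3\sqrt\lambda/(2k\sigma)$. Both $A_i$ and $A_i'$ have $L_{22}$ norm at most $CR^3\sqrt\lambda/(\sigma\sqrt k)\le CR^2$. By Lemma D.1,

$$\frac15\le\frac{N\varepsilon R\sqrt\lambda}{k\sigma}+CN\delta^{21/22}.$$

For small $c$ the last term is at most $1/10$, and the second claim follows. ∎

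**Lemma D.3** (Spectral Tail). *Let $\Delta=\sum_{j\ge2}\min\{1,\mu_j/\lambda\}$. Then $\Delta\le C(1+N\varepsilon)$.*

**Proof.** We may assume $\Delta\ge400$.

*The hard family.* Let $\Sigma$ be the diagonal matrix of the positive numbers among $\min\{\mu_j,\lambda\}$, $j\ge2$. We work in its coordinates and set the other features to zero. Then $\Sigma\preceq\lambda I$ and $\operatorname{tr}\Sigma=\lambda\Delta$. Draw $v\sim\mathcal N(0,\Sigma/(\lambda\Delta))$. Given $v$, let

$$w_*=Rv/2,\qquad x_i=\sqrt\lambda\,g_iv+\xi_i,\qquad g_i\sim\mathcal N(0,1),\quad \xi_i\sim\mathcal N(0,\Sigma),$$

with all $g_i,\xi_i$ independent. Thus $H=\Sigma+\lambda vv^\top$. If $\|v\|_2\le2$, then $\lambda_1(H)\le5\lambda\le\mu_1$, and interlacing gives $\lambda_{j+1}(H)\le\lambda_j(\Sigma)\le\mu_{j+1}$. In that case the model belongs to $\mathcal P$.

*Cutoffs.* Put $u=2\hat w/R$. Let $\chi$ be the continuous function that equals $1$ on $[\frac12,2]$, vanishes outside $(0,4)$, and is linear in between. With $b=20\sqrt{\log(20N)}$, define

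$$\Xi=\chi(\|v\|_2^2)\,\chi(u^\top v)\,\mathbf 1[\|u\|_\Sigma\le3\sqrt\lambda],\qquad \mathcal I_i=\mathbf 1[|u^\top x_i|\le b\sqrt\lambda],\qquad \mathcal I=\prod_i\mathcal I_i .$$

The variable $\|v\|_2^2$ has mean $1$ and variance at most $2/\Delta$. So it lies in $[\frac34,\frac54]$ with probability at least $0.92$. The event in (17) implies $|(u-v)^\top v|\le\frac15$ and $\|u-v\|_\Sigma\le\sqrt\lambda/5$. Hence $\mathbb P(\Xi=1)\ge0.9$.

On $\{\Xi>0\}$ we have $\|u\|_H^2\le25\lambda$. For such a $u$ that is independent of record $i$ given $v$, the conditional probability that $\mathcal I_i=0$ is at most $2e^{-b^2/50}=2(20N)^{-8}$. By privacy, $\mathbb P(\Xi>0,\mathcal I_i=0)\le2e(20N)^{-8}+\delta$. A union bound gives $\mathbb P(\Xi\mathcal I=1)\ge0.8$. Since $u^\top v\,\Xi\ge0$ always,

$$\mathbb E[u^\top v\,\Xi\,\mathcal I]\ge0.4.\tag{18}$$

*Integration by parts.* Fix $u$ and all triples $(g_i,x_i,y_i)$. This fixes $\mathcal I$. As a function of $v$, the product of $\Xi$, the prior density and the likelihood is Lipschitz with compact support. Its derivative in the direction $\Sigma u/\lambda$ therefore integrates to zero. Integrating also over the triples and the output gives

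$$\Delta\,\mathbb E[u^\top v\,\Xi\,\mathcal I]=\frac1\lambda\mathbb E[\mathcal I\,u^\top\Sigma\nabla_v\Xi]+\sum_i\mathbb EA_i,\tag{19}$$

where $A_i=\Xi\,\mathcal I\,T_i$ and

$$T_i=\frac{g_i\,u^\top\xi_i}{\sqrt\lambda}+\frac{R}{2\sigma^2\lambda}z_i\mathbf 1[x_i^\top v>0]\,u^\top\Sigma x_i .$$

The bounds below justify the use of Fubini's theorem. Since $\chi$ is $2$-Lipschitz, on the support of $\Xi$ we have $|u^\top\Sigma\nabla_v\Xi|\le4|u^\top\Sigma v|+2\|u\|_\Sigma^2\le42\lambda$.

*Applying privacy.* On $\{\Xi\mathcal I>0\}$ we have $|u^\top\xi_i|\le(b+4|g_i|)\sqrt\lambda$ and $|u^\top\Sigma x_i|\le3\sqrt\lambda\|x_i\|_\Sigma$. When $\|v\|_2\le2$, also $\mathbb E[\|x_i\|_\Sigma^2\mid v]\le\lambda^2(\Delta+4)$. Gaussian moment bounds and $R\sqrt\lambda\le\sigma$ give

$$\|A_i\|_{L_{22}},\ \|A_i'\|_{L_{22}}\le C(b+\sqrt\Delta).$$

To evaluate $A_i'$, condition on $v$, on the other records and on the output of the modified run. On $\{\Xi>0\}$, the variable $T_i$ is then centered, with second moment at most $9+45/4\le25$. The only other factor that depends on record $i$ is $\mathcal I_i$. Hence $\mathbb E|A_i'|\le5$, and Cauchy–Schwarz applied to $T_i(1-\mathcal I_i)$ gives $|\mathbb EA_i'|\le5\sqrt2(20N)^{-4}\le1/N$.

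Combining Lemma D.1 with (18) and (19),

$$0.4\Delta\le43+10N\varepsilon+CN\delta^{21/22}(b+\sqrt\Delta)\le10N\varepsilon+C(1+\sqrt\Delta).$$

This implies the claim. ∎

**Proof of Theorem 4.4.** Let $k=\#\{i:\mu_i\ge\lambda\}\ge1$, so that $\mu_{k+1}<\lambda$. Lemma D.2 bounds the last two terms of (1) by $C\lambda R^2$. Since $\lambda R^2\le\sigma^2$, it also gives $N\varepsilon\ge1/10$. Lemma D.3 then gives $\sum_{i>k}\mu_i\le\lambda\Delta\le C\lambda N\varepsilon$. Hence $\Psi\le C\lambda R^2=800Ct$. ∎

## E Specific Distributions

**Proof of Corollary 4.3.** Let $k$ attain the minimum in (1). Set

$$\lambda=2L^{34}\Psi/R^2,\qquad D=k+\lambda^{-1}\sum_{i>k}\mu_i,\qquad \Lambda=N\max\{\mu_1,\lambda\}.$$

Both summands of $D$ are at most $N\varepsilon/(2L^{34})$. For the first this follows from $\Psi\le\sigma^2/L^{69}$, and for the second from the choice of $\lambda$. Also $\mu_{k+1}\le\lambda$ and $\operatorname{tr}H\le D\max\{\mu_1,\lambda\}\le\Lambda$, so the input is valid. The stated $\ell$ is admissible because $\lambda\ge\sigma^2/(NR^2)$. The bias is at most $2\lambda R^2$. Theorem 4.2 now bounds the excess risk by $L^{34}(3\lambda R^2+\Psi)\le L^{69}\Psi$. ∎

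**Proof of Corollary 4.5.** The lower bound is Theorem 4.4. The zero predictor gives $\mathcal R^*\le R^2\mu_1$. If $\Psi\le\sigma^2/L^{69}$, apply Corollary 4.3. Otherwise $R^2\mu_1=O(\sigma^2)=O(L^{69}\Psi)$, and the zero predictor suffices.

It remains to evaluate $\min\{1,\Psi\}$. Any $k>d/2$ has $k/N\ge\frac12$, so consider $k\le d/2$. For $\mu_i=i^{-r}$, the three terms of (1) other than the tail sum have minimum of order $N^{-r/(r+1)}+(N\varepsilon)^{-2r/(r+2)}$. It is attained at $k\asymp\min\{N^{1/(r+1)},(N\varepsilon)^{2/(r+2)}\}\le N\varepsilon$. If $r>1$, the tail term at this $k$ is $O(k^{1-r}/(N\varepsilon))=O(k^{-r})$. If $r<1$, it has order $d^{1-r}/(N\varepsilon)$ for every $k\le d/2$. For $\mu_i=e^{-i}$, take $k\asymp\log(2N)$ for the upper bound and use $k\ge1$ for the lower bound. ∎

## F Adaptive DP-SFGLMtron

**Proof of Theorem 5.1.** Consider all inputs whose six entries are powers of two in $[2^{-\ell},2^\ell]$. There are $m\le(2\ell+1)^6$ of them. Split the data into $2m$ blocks of size $n=\lfloor N/(2m)\rfloor$. For each input that meets the sample-size condition on a block, run Algorithm 1 on its own block, with $140\ell$ in place of $\ell$. If no input qualifies, return $0$.

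Rounding a valid input upward keeps it valid and increases its three error terms by at most a constant factor. For large $C$, one candidate therefore obeys the $H$-norm bound of Theorem 4.2, up to a fixed power of $L$.

Scan the candidates, comparing the incumbent $w$ with the next candidate $w'$ on a fresh block. Put $b=\|w-w_*\|_H$, $b'=\|w'-w_*\|_H$ and

$$Y_i=x_i^\top(w'-w)\big(2y_i-\operatorname{ReLU}(x_i^\top w)-\operatorname{ReLU}(x_i^\top w')\big).$$

By (3), $\mathbb EY_i=(b^2-b'^2)/2$. Sort the $Y_i$ increasingly and let $s=\lceil\ell/\varepsilon\rceil$. Form the window sums $\sum_{i=j+1}^{j+n-2s}Y_{(i)}$ for $j=0,\dots,2s$, and let $X$ be the number of positive ones. Replace $w$ by $w'$ if $X+\operatorname{Lap}(1/\varepsilon)>s$.

Order statistics of neighboring blocks interlace, so $X$ has sensitivity $1$. Each block is used once, and the whole procedure is therefore $(\varepsilon,\delta)$-DP.

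By Assumption 3.3, $\|Y_i\|_{L_\ell}\le K^2(2\ell)^{2a}(b+b')(b+b'+2\sigma)$. Let $\gamma=L^4(n^{-1/2}+(n\varepsilon)^{-1})$. Apply (6) to the full sum and Markov's inequality to each $|Y_i|$. Except with probability $(n+2)e^{-\ell}$, the Laplace variable has magnitude below $s$, and every window sum divided by $n$ lies within $\frac\gamma2(b+b')(b+b'+\sigma)$ of $\mathbb EY_i$.

On this event the better candidate is kept unless $|b-b'|\le\gamma(b+b'+\sigma)$. For large $C$ we have $m\gamma\le\frac14$, so the survivor has error at most $(1+4\gamma)\min\{b,b'\}+2\gamma\sigma$. After the scan, the error is at most $3(b_{\min}+2m\gamma\sigma)$, where $b_{\min}$ is the error of the best candidate. Since $k\ge1$, the term $(m\gamma\sigma)^2$ is at most a fixed power of $L$ times variance plus privacy. The total failure probability is at most $e^{-\ell/3}+3Ne^{-\ell}\le1/N$. Lemma B.1 completes the proof. ∎
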